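# DUAL VARIABLE METRIC ALGORITHMS WITH NON-SYMMETRIC UPDATES AND NON-LIPSCHITZ HESSIANS

Claude

*Autonomous unpublished manuscript*

**Abstract:**

Han proved in 1975 that his dual variable metric algorithm converges locally and Q-superlinearly with the BFGS and Greenstadt updates. He predicted the same for two non-symmetric rank-one updates. We settle this prediction and extend his theorem.

Suppose that the multiplier is unique, the second order sufficiency condition holds, the Hessian $H$ of the Lagrangian is non-singular, and the starting point and matrix are close enough. If $H$ is positive definite, both rank-one updates give Q-superlinear convergence, provided the step uses the non-symmetric matrix itself. If the step uses its symmetric part, the prediction is false. For Broyden's update we also allow an indefinite $H$, under a condition on $H^{-1}$ which we show cannot be dropped.

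Throughout, Lipschitz continuity of the Hessians is replaced by the condition $\sum_k\omega(k^{-k})^2<\infty$ on the modulus of continuity $\omega$ of the Hessian of the Lagrangian. For the BFGS and Greenstadt algorithms, over the class of all nonlinear programs, no weaker condition on $\omega$ suffices.

## 1. Introduction

The dual variable metric algorithm of Han [7] obtains Lagrange multipliers from a quadratic program with sign constraints only. It then takes one variable metric step on the Lagrangian. The main result of [7], Theorem 5.4, gives local Q-superlinear convergence for the BFGS update and for an update of Greenstadt. It assumes Lipschitz continuous Hessians, linearly independent active gradients, strict complementarity and second order sufficiency. The Hessian of the Lagrangian must be non-singular, and positive definite in the case of BFGS.

Directly after that theorem Han lists two non-symmetric rank-one updates for which he predicts a superlinear rate but has no proof. We know of no later solution. The obstacle is that a quadratic program sees only the symmetric part of the updated matrix. A rank-one update controls the action of the matrix on the observed vectors, but not the action of its transpose. Hence it does not supply the Dennis–Moré condition [5] for the matrix of the subproblem. We overcome this by combining complementarity with the information supplied by later steps.

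In Section 2 we state the algorithm and the assumptions and discuss related work. Section 3 analyzes one step, and Section 4 gives a criterion for a superlinear rate which does not require symmetry. Section 5 contains the main result, Theorem 5.2, which covers all seven updates listed in [7] and contains Han's theorem. In Section 6 we show that our choice of step, our condition on $H^{-1}$ and our smoothness condition are each needed. Section 7 contains some comments.

We write $\|\cdot\|$ for the $\ell_2$ vector and operator norms, $\|\cdot\|_F$ for the Frobenius norm, and $e_i$ for the coordinate vectors. The letters $c$ and $C$ denote positive constants which, like those implied by $O(\cdot)$, do not depend on the iteration or on the starting data. A *modulus* is a continuous, concave, non-decreasing function $\omega$ on $[0,\infty)$ which vanishes only at $0$. Thus $t\le C\omega(t)$ for $t\le1$, and $\omega(Kt)\le K\omega(t)$ for $K\ge1$.

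## 2. Algorithm

We consider the problem

$$\min_x f(x)\quad\text{s.t.}\quad g(x)\le0,\quad h(x)=0,\tag{P}$$

where $f,g,h$ map $R^n$ into $R,R^m,R^q$. Put $\phi=(g,h)$, $\lambda=(u,v)$, $z=(x,\lambda)$ and $L(x,\lambda)=f(x)+\lambda^T\phi(x)$. For any $n\times n$ matrix $A$, the subproblem $DQ(x,A)$ is

$$\min_\lambda\ \tfrac12\nabla_xL(x,\lambda)^TA\,\nabla_xL(x,\lambda)-\lambda^T\phi(x)\quad\text{s.t.}\quad u\ge0.\tag{2.1}$$

**Definition 2.1** ([7]). A vector $\hat z=(\hat x,\hat\lambda)$ is a *z-solution* of $DQ(x,A)$ if $\hat\lambda$ is a Kuhn-Tucker point of (2.1) and

$$\hat x=x-Ap,\qquad p=\nabla_xL(x,\hat\lambda).\tag{2.2}$$

With a z-solution we associate the vectors

$$s=\hat x-x,\qquad y=\nabla_xL(\hat x,\hat\lambda)-p,\qquad r=s-Ay.$$

**Algorithm.**

Step 1. Choose $z^0$ and $A_0$, and set $k=0$.

Step 2. Let $z^{k+1}$ be a z-solution of $DQ(x^k,A_k)$ closest to $z^k$.

Step 3. If $s^k=0$, stop. Otherwise compute $A_{k+1}$ from $A_k,s^k,y^k$, increase $k$ by one and return to Step 2. □

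We use (2.2) even when $A$ is not symmetric. For that case Han suggested replacing $A$ in (2.2) by its symmetric part. Proposition 6.1 shows that this replacement can destroy the superlinear rate.

Let $z^*=(x^*,\lambda^*)$ satisfy the Kuhn-Tucker conditions of (P), and put $H=\nabla_{xx}L(z^*)$ and $N=\nabla\phi(x^*)$. Let $J_+$ index the equalities and the inequalities with $u_i^*>0$. Let $J_0$ index the remaining active inequalities and $J_-$ the inactive ones. Define the cones

$$\mathcal C=\{\xi:(N^T\xi)_i=0\text{ on }J_+,\ (N^T\xi)_i\le0\text{ on }J_0\},$$
$$\mathcal D=\{\nu:\nu_i\ge0\text{ on }J_0,\ \nu_i=0\text{ on }J_-\}.$$

Conditions (A1) and (A2) below are assumed throughout Sections 3–5. Condition (A3) is needed only for non-symmetric matrices.

**(A1)** The functions $f,g,h$ are $C^2$ near $x^*$, and $\lambda^*$ is the only multiplier at $x^*$. The matrix $H$ is non-singular, and $\xi^TH\xi>0$ for $0\ne\xi\in\mathcal C$.

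**(A2)** Near $x^*$ we have $\|\nabla_{xx}L(x,\lambda^*)-H\|\le\omega(\|x-x^*\|)$, where $\omega$ is a modulus with

$$\sum_{k\ge1}\omega(k^{-k})^2<\infty.\tag{2.3}$$

**(A3)** $(N\nu)^TH^{-1}N\nu\ne0$ for $0\ne\nu\in\mathcal D$.

Uniqueness of the multiplier implies

$$N\nu\ne0\quad\text{for }0\ne\nu\in\mathcal D,\tag{2.4}$$

since otherwise $\lambda^*+t\nu$ would be a multiplier for small $t>0$. Hence (A3) follows from (A1) when $H$ is positive definite.

Under Han's hypotheses (A3) is a condition on inertia. Let $N_J$ consist of the $l$ active gradients, and put $G=N_J^TH^{-1}N_J$. The matrix $\begin{pmatrix}H&N_J\\N_J^T&0\end{pmatrix}$ has $n$ positive and $l$ negative eigenvalues and is congruent to $\operatorname{diag}(H,-G)$. So $G$ is non-singular and has as many negative eigenvalues as $H$. Therefore (A3) holds exactly when $H$ has either $0$ or $l$ negative eigenvalues.

Several lines of earlier work are close to ours. Josephy [9] used non-symmetric secant updates in linearized generalized equations, whose subproblems are in general not quadratic programs. The replacement of linear independence and strict complementarity by uniqueness of the multiplier is due to Bonnans [2], and Lemmas 3.1 and 3.2 are versions of arguments in [2, 12]. Fernández [6] allows non-unique multipliers by using a different, stabilized subproblem.

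Our matrix estimates refine the bounded deterioration technique of Broyden, Dennis and Moré [4]. Bounds of the form $(C/k)^{k/2}$ are known for unconstrained problems [8, 13]. The weakest smoothness condition that we know in the literature is the square-Dini condition $\int_0^1\omega(t)^2\,dt/t<\infty$. An [1] proved it sufficient for an unconstrained BFGS method. It is equivalent to $\sum\omega(2^{-k})^2<\infty$ and is strictly stronger than (2.3), as $\omega(t)=(\log\frac1t\,\log\log\frac1t)^{-1/2}$ (for small $t$) shows.

## 3. Convergence Theorems

For a matrix $A$ we write

$$E=A-H^{-1},\qquad S=\tfrac12(A+A^T),\qquad W=\tfrac12(A-A^T)=\tfrac12(E-E^T).$$

Fix a closed ball $\mathcal B$ of symmetric matrices about $H$, so small that $\xi^TB\xi>0$ for $B\in\mathcal B$ and $0\ne\xi\in\mathcal C$.

Call a pair $(t,\nu)$ of vectors in $R^{m+q}$ *complementary* if $\nu\in\mathcal D$, $t_i=0$ on $J_+$, and $t_i\le0$, $\nu_it_i=0$ on $J_0$. Such a pair satisfies $\nu^Tt=0$.

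**Lemma 3.1.** If $B\in\mathcal B$, $B\xi+N\nu=a$, and $(N^T\xi+b,\nu)$ is complementary, then $\|\xi\|+\|\nu\|\le C(\|a\|+\|b\|)$.

*Proof.* Otherwise, normalizing and passing to a limit, we obtain a solution with $a=0$, $b=0$ and $\|\xi\|+\|\nu\|=1$. For this solution $\xi\in\mathcal C$ and $\xi^TB\xi=-\nu^TN^T\xi=0$, so $\xi=0$. Then $N\nu=0$, and (2.4) gives $\nu=0$, a contradiction. □

**Lemma 3.2.** For $x$ near $x^*$ and $B\in\mathcal B$, the program

$$\min_{\tilde s}\ \nabla f(x)^T\tilde s+\tfrac12\tilde s^TB\tilde s\quad\text{s.t.}\quad g(x)+\nabla g(x)^T\tilde s\le0,\quad h(x)+\nabla h(x)^T\tilde s=0\tag{3.1}$$

has a Kuhn-Tucker pair which tends to $(0,\lambda^*)$ as $x\to x^*$, uniformly in $B$.

*Proof.* By compactness it suffices to consider sequences $x^j\to x^*$ and $B_j\to B$. The limiting program satisfies the second order sufficiency condition at $(0,\lambda^*)$. Hence $0$ is its only minimizer in some closed ball about $0$.

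Property (2.4) implies the Mangasarian–Fromovitz constraint qualification, so the $j$-th program has feasible points tending to $0$. Its minimizers over the ball therefore tend to $0$. They are eventually interior to the ball, and they have multipliers because the constraints are linear.

If these multipliers were unbounded, normalization would contradict (2.4). Every cluster point of them is a multiplier of (P) at $x^*$ and so equals $\lambda^*$. □

**Theorem 3.3.** There are $\varepsilon_0,\delta_0>0$ such that, if $\|z-z^*\|\le\varepsilon_0$ and $\|E\|\le\delta_0$, then a z-solution $\hat z$ of $DQ(x,A)$ closest to $z$ exists. For any such $\hat z$, put $\rho=\|x-x^*\|$, $\xi=\hat x-x^*$ and $\nu=\hat\lambda-\lambda^*$. Then:

(a) $\|\hat z-z^*\|\le\rho/2$ and $\|p\|\le C\rho$.

(b) $\|y-Hs\|\le C\omega(\rho)\|s\|$, and both $\|s\|$ and $\|y\|$ lie between $c\rho$ and $C\rho$.

(c) There are vectors $a,b$ with $\|a\|\le C(\|r\|+\omega(\rho)\rho)$ and $\|b\|\le C\rho^2$ such that $H\xi+N\nu=a$ and $(N^T(\xi+Wp)+b,\nu)$ is complementary.

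*Proof.* Take $\delta_0$ so small that $A$ and $S$ have bounded inverses and $B=S^{-1}\in\mathcal B$. Put $\tilde s=-Sp$. The gradient of the objective in (2.1) at $\hat\lambda$ is $-(\phi(x)+\nabla\phi(x)^T\tilde s)$. Hence $\hat\lambda$ is a Kuhn-Tucker point of (2.1) exactly when $(\tilde s,\hat\lambda)$ is a Kuhn-Tucker pair of (3.1).

By Lemma 3.2 there is a z-solution near $z^*$. The z-solutions form a closed set, so a closest one to $z$ exists, and it is as near to $z^*$ as we please when $\varepsilon_0$ is small. In particular $p$ and $\tilde s$ are small. Thus $\hat u_i=0$ on $J_-$, and $\hat u_i>0$ whenever $u_i^*>0$.

Put $\tilde\xi=x+\tilde s-x^*=\xi+Wp$. Expanding the constraints of (3.1) about $x^*$ shows that $(N^T\tilde\xi+b,\nu)$ is complementary for some $b=O(\rho^2+\rho\|\tilde\xi\|)$. Also

$$p=H(x-x^*)+N\nu+O(\omega(\rho)\rho+\rho\|\nu\|).\tag{3.2}$$

Since $p=-B\tilde s$, this gives

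$$B\tilde\xi+N\nu=(B-H)(x-x^*)+O(\omega(\rho)\rho+\rho\|\nu\|).$$

Apply Lemma 3.1 and absorb the terms $\rho\|\tilde\xi\|$ and $\rho\|\nu\|$ on the left. We obtain

$$\|\tilde\xi\|+\|\nu\|\le C(\|E\|+\omega(\rho))\rho.$$

It follows that $\|p\|\le C\rho$ and $\|b\|\le C\rho^2$. As $\|Wp\|\le C\|E\|\rho$, statement (a) holds for small $\varepsilon_0$ and $\delta_0$.

By (a), $\rho/2\le\|s\|\le3\rho/2$. Integrating $\nabla_{xx}L(\cdot,\hat\lambda)$ from $x$ to $\hat x$ gives

$$\|y-Hs\|\le(\omega(\rho)+C\|\nu\|)\|s\|,$$

and (b) follows. Finally, (3.2) and (b) give $H\xi+N\nu=p+y+O(\omega(\rho)\rho)$. Since $p+y=-A^{-1}r$, this proves (c). □

If $x^k=x^*$, the theorem gives $z^{k+1}=z^*$ and the algorithm stops. Otherwise $s^k$ and $y^k$ are non-zero.

## 4. Superlinear Rate of Convergence

For an iteration with $x^k\ne x^*$ define

$$\rho_k=\|x^k-x^*\|,\qquad\omega_k=\omega(\rho_k),\qquad\theta_k=\frac{\|r^k\|}{\|y^k\|},\qquad\tau_k=\frac{\|z^{k+1}-z^*\|}{\rho_k}.$$

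If $\tau_k\to0$, then both $\{x^k\}$ and $\{z^k\}$ converge Q-superlinearly. The next theorem bounds $\tau_k$ in terms of the secant residuals $\theta_k$. It assumes nothing about $A_k^Ty^k$.

**Theorem 4.1.** Suppose that iterations $0,\dots,K$ satisfy the hypotheses of Theorem 3.3, with $\rho_k>0$ and $\|A_{k+1}-A_k\|\le C\theta_k$. Assume either that all $A_k$ are symmetric, in which case put $\gamma=2$, or that (A3) holds, in which case put $\gamma=4$. Then, with a constant independent of $K$,

$$\sum_{k=0}^K\tau_k^\gamma\le C\Big(1+\sum_{k=0}^K(\theta_k^2+\omega_k^2)\Big).\tag{4.1}$$

*Proof.* Put $\eta_k=\theta_k+\omega_k$. In the symmetric case $W=0$, so Theorem 3.3(c) and Lemma 3.1 with $B=H$ give $\tau_k\le C\eta_k$. This proves (4.1).

Now assume (A3). The identity

$$Ey=-r+(s-H^{-1}y)\tag{4.2}$$

and Theorem 3.3(b) show that $\eta_k$ is bounded. Together with $p=-y-A^{-1}r$, they also give

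$$\|E_kHs^k\|+\|E_kp^k\|\le C\eta_k\rho_k.\tag{4.3}$$

We first show that $E_k$ is also small on $H(x^k-x^*)$, in the mean square. Put $\kappa_k=\|E_kH(x^k-x^*)\|/\rho_k$. We have

$$E_kH(x^k-x^*)=E_{k+1}H(x^{k+1}-x^*)-(A_{k+1}-A_k)H(x^{k+1}-x^*)-E_kHs^k.$$

Since $\rho_{k+1}\le\rho_k/2$, it follows that $\kappa_k\le\frac12\kappa_{k+1}+C\eta_k$ for $k<K$. Hence $\kappa_k^2\le\frac12\kappa_{k+1}^2+C\eta_k^2$. Summing, and using $\kappa_K\le\delta_0\|H\|$, we get

$$\sum_{k=0}^K\kappa_k^2\le C\Big(1+\sum_{k=0}^K\eta_k^2\Big).\tag{4.4}$$

Now fix $k$, drop the index, and use the notation of Theorem 3.3. Complementarity gives $\nu^T(N^T(\xi+Wp)+b)=0$. Substituting $\xi=H^{-1}(a-N\nu)$ yields

$$(N\nu)^TH^{-1}N\nu=(N\nu)^TH^{-1}a+\nu^Tb+\tfrac12(N\nu)^TEp-\tfrac12p^TEN\nu.\tag{4.5}$$

The first three terms on the right are $O(\eta\rho^2)$ by Theorem 3.3 and (4.3). The last term is the one which involves $E^Tp$. We estimate it through its other factor:

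$$EN\nu=Ea-EH(x-x^*)-EHs=O((\eta+\kappa)\rho).$$

By (A3) and compactness, the left side of (4.5) is at least $c\|\nu\|^2$ in absolute value. Therefore $\|\nu\|^2\le C(\eta+\kappa)\rho^2$. The same bound holds for $\|\xi\|^2$, because $\xi=H^{-1}(a-N\nu)$ and $\eta$ is bounded. Thus $\tau_k^4\le C(\eta_k^2+\kappa_k^2)$, and (4.1) follows from (4.4). □

## 5. Updates

The seven updates of [7] are the following, where $d=s$ or $d=y$:

$$\bar A=A+\frac{rd^T+dr^T}{d^Ty}-\frac{y^Tr}{(d^Ty)^2}\,dd^T,\tag{5.1}$$

$$\bar A=A+\frac{rd^T+dr^T}{2d^Ty},\tag{5.2}$$

$$\bar A=A-\frac{Ayy^TA}{y^TAy}+\frac{ss^T}{s^Ty},\tag{5.3}$$

$$\bar A=A+\frac{rd^T}{d^Ty}.\tag{5.4}$$

Update (5.1) gives Han's Algorithm D1 (BFGS) when $d=s$ and his Algorithm D2 (Greenstadt) when $d=y$. Formula (5.3) is the DFP update. The two updates (5.4) are the subject of his prediction. We call the resulting methods Algorithm R1 when $d=s$ (McCormick's update [11]) and Algorithm R2 when $d=y$ (Broyden's second update [3]).

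For (5.3) and for the updates with $d=s$ we assume that $H$ is positive definite, and we put $M=H^{1/2}$. For the updates with $d=y$ we put $M=I$. We write $\|X\|_M=\|MXM\|_F$.

**Lemma 5.1.** Consider an iteration as in Theorem 3.3 with $\rho>0$, and let $A$ be symmetric unless (5.4) is used. Put $\theta=\|r\|/\|y\|$. If $\varepsilon_0$ and $\delta_0$ are small enough, then the update is defined, $\|\bar A-A\|\le C\theta$, and

$$\|\bar A-H^{-1}\|_M^2\le\|E\|_M^2-c_1\theta^2+C_1\omega(\rho)^2\tag{5.5}$$

for some positive constants $c_1,C_1$.

*Proof.* When $M=H^{1/2}$, replace $A,s,y$ by $MAM,Ms,M^{-1}y$. This preserves the updates concerned, turns $H$ into $I$, and changes $\theta$ by a bounded factor. So we may use the Frobenius norm. Normalize $\|y\|=1$ and write $\omega$ for $\omega(\rho)$.

By (4.2), $Ey=-r+O(\omega)$, and so $\theta\le C(\delta_0+\omega)$. Moreover $d=y+O(\omega)$ for both choices of $d$. The DFP matrix equals the BFGS matrix minus $(y^TAy)ww^T$, where

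$$w=\frac{s}{s^Ty}-\frac{Ay}{y^TAy}=O(\theta).$$

Hence in all cases the denominators are bounded away from zero, and

$$\bar A-A=\Delta+O(\theta(\theta+\omega)),$$

where $\Delta$ is one of

$$ry^T+yr^T-(y^Tr)yy^T,\qquad\tfrac12(ry^T+yr^T),\qquad ry^T.$$

In the first two cases $E$ is symmetric.

In the first case $\|\Delta\|_F^2=2\theta^2-(y^Tr)^2\ge\theta^2$, and $\operatorname{tr}(E^T\Delta)=-\|\Delta\|_F^2+O(\theta\omega)$. In the other two cases $\|\Delta\|_F^2\le\theta^2$, and $\operatorname{tr}(E^T\Delta)=-\theta^2+O(\theta\omega)$. So in every case

$$\|E+\Delta\|_F^2\le\|E\|_F^2-\theta^2+C\theta\omega.$$

The remainder in $\bar A-A$ adds at most $C(\delta_0+\omega)\theta(\theta+\omega)$ to the right side. For small $\varepsilon_0$ and $\delta_0$, (5.5) follows from Young's inequality. □

We can now prove our main result.

**Theorem 5.2.** Let (A1) and (A2) hold, and let the algorithm use one of the updates (5.1)–(5.4). Assume in addition that

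(i) $H$ is positive definite, if $d=s$ or (5.3) is used;

(ii) (A3) holds, if Algorithm R2 is used;

(iii) $A_0$ is symmetric, unless (5.4) is used.

Put $\gamma=4$ for (5.4) and $\gamma=2$ otherwise. Then there are $\varepsilon,\delta,Q>0$ such that the algorithm is well defined whenever $\|z^0-z^*\|\le\varepsilon$ and $\|A_0-H^{-1}\|\le\delta$. It either stops at $z^*$ or satisfies

$$\sum_{k\ge0}\tau_k^\gamma\le Q,\qquad\|z^k-z^*\|\le(Q/k)^{k/\gamma}\,\|x^0-x^*\|\quad(k\ge1).\tag{5.6}$$

In particular, both $\{z^k\}$ and $\{x^k\}$ converge Q-superlinearly.

*Proof.* For Algorithm R1, (A3) follows from (i) and (2.4). Updates (5.1)–(5.3) preserve symmetry. Thus Theorem 4.1 is available in every case.

Fix $\varepsilon_0,\delta_0$ as in Lemma 5.1. Choose $\beta>0$ so that $\|E\|_M\le2\beta$ implies $\|E\|\le\delta_0$. Choose $\delta$ so that $\|E_0\|_M\le\beta$, and take $\varepsilon\le\varepsilon_0$. We show by induction on $K$ that, until the algorithm stops,

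$$\|E_k\|_M\le2\beta\quad(k\le K),\qquad C_1\sum_{k=0}^K\omega_k^2\le\beta^2.\tag{5.7}$$

Suppose (5.7) holds and $\rho_K>0$. By Theorem 3.3(a), iterations $0,\dots,K$ all satisfy the hypotheses of Lemma 5.1. Summing (5.5) gives

$$\|E_{K+1}\|_M^2+c_1\sum_{k=0}^K\theta_k^2\le2\beta^2.$$

Theorem 4.1 now gives $\sum_{k\le K}\tau_k^\gamma\le Q$, where $Q$ depends neither on $K$ nor on $\varepsilon$. By the inequality of the arithmetic and geometric means,

$$\|z^k-z^*\|\le\rho_0\prod_{j<k}\tau_j\le\rho_0(Q/k)^{k/\gamma}\qquad(1\le k\le K+1).$$

Consequently

$$\sum_{k=0}^{K+1}\omega_k^2\le\Omega(\varepsilon):=\omega(\varepsilon)^2+\sum_{k\ge1}\omega\big(\varepsilon(Q/k)^{k/\gamma}\big)^2.$$

For large $k$ we have $(Q/k)^{k/\gamma}\le k^{-k/5}\le j^{-j}$, where $j=\lfloor k/5\rfloor$. Hence (2.3) gives $\Omega(1)<\infty$, and $\Omega(\varepsilon)\to0$ as $\varepsilon\to0$ by dominated convergence.

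Choose $\varepsilon$ so that $C_1\Omega(\varepsilon)\le\beta^2$. Then (5.7) holds for $K=0$ and passes from $K$ to $K+1$. This proves (5.6). □

Han's hypotheses imply (A1), and they imply (A2) with $\omega(t)=Ct$. So Theorem 5.2 contains [7, Theorem 5.4].

## 6. Necessity of the Assumptions

All problems in this section have linearly independent linear equality constraints, or no constraints, and satisfy (A1) at $z^*=0$. We begin with the symmetrized step.

**Proposition 6.1.** Replace (2.2) by $\hat x=x-Sp$, and consider $\min\frac12\|x\|^2$ in $R^2$ subject to $x_2=0$. With either update (5.4), there are starting points arbitrarily near $z^*$ and symmetric starting matrices arbitrarily near $H^{-1}=I$ from which convergence is only linear.

*Proof.* If $S=\begin{pmatrix}1&\alpha\\\alpha&1\end{pmatrix}$ and $x=te_1$, then $\hat v=-\alpha t$ and $\hat x=\alpha^2te_1$. Take $x^0=te_1$ and $A_0=\begin{pmatrix}1&2\alpha\\2\alpha&1\end{pmatrix}$ with small $t,\alpha>0$.

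All the vectors $s^k=y^k$ are parallel to $e_1$. Hence $A_k=\begin{pmatrix}1&2\alpha\\0&1\end{pmatrix}$ and $x^{k+1}=\alpha^2x^k\ne0$ for every $k\ge1$. □

We return to (2.2). The next result shows that (A3) is the exact condition on the pair $(H,N)$ in the equality constrained case.

**Proposition 6.2.** Suppose that the problem $\min\frac12x^THx$ subject to $N^Tx=0$ satisfies (A1) but not (A3). Then there are starting data arbitrarily near $(z^*,H^{-1})$, with $A_0$ non-symmetric, from which Algorithm R2 converges only linearly.

*Proof.* Choose $\nu\ne0$ such that $a=N\nu$ and $b=H^{-1}a$ are orthogonal. For small $\alpha>0$ put

$$A=H^{-1}+2\alpha\,ab^T/\|a\|^2.$$

Then $Aa=b$ and $Sa=(1+\alpha)b$.

Let $x=-tb$ and $t'=t\alpha/(1+\alpha)$. For $\hat v=t'\nu$ we have $p=(t'-t)a$ and $x-Sp=0$. So $\hat v$ is a Kuhn-Tucker point of (2.1). It is the only one, since $N^TSN$ is near the non-singular matrix $N^TH^{-1}N$.

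Now $\hat x=-t'b$, $s=(t-t')b$ and $y=(t-t')a$. Thus $r=0$ and the matrix does not change. The iteration repeats with the constant ratio $\alpha/(1+\alpha)$. □

It remains to show that (2.3) is necessary. We treat Algorithms D1 and D2 together.

* For D1, let $n=3$ and $H=I$, with the single constraint $x_3=0$.
* For D2, let $n=2$ and $H^{-1}=\begin{pmatrix}2&1\\1&2\end{pmatrix}$, with no constraint.

Let $\Pi$ be the orthogonal projection onto $T=\operatorname{span}(e_1,e_2)$, and put $a\vee b=ab^T+ba^T$. Denote the matrix (5.1) by $U(A,s,y)$. It is the only matrix of the form $A+d\vee b$ which maps $y$ to $s$. It is unchanged when $s$ and $y$ are multiplied by a common factor.

A *state* is a pair $(A,s)$ with $0\ne s\in T$ and $A$ symmetric, lying in a fixed small neighborhood of $H^{-1}$. A choice of $y$ determines the next matrix $A^+$ and the next step $s^+\in T$ by

$$A^+=U(A,s,y),\qquad\Pi(A^+)^{-1}s^+=-\Pi w,\qquad w=y-A^{-1}s.\tag{6.1}$$

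Here $\|s^+\|$ is comparable to $\|\Pi w\|$. We call $\|y-Hs\|/\|s\|$ the *defect* of the step.

The following lemma turns a sequence of states into a run of the algorithm. Interpolation by disjoint cutoff functions is a standard device; see for example [10].

**Lemma 6.3.** There is a constant $c_0>0$ with the following property. Let $\omega$ be a modulus. Let an infinite sequence of states satisfy (6.1), with $\|s^{k+1}\|\le\|s^k\|/10$ and with defects at most $c_0\omega(\|s^k\|)$. Then there is $f\in C^2(R^n)$ with $\nabla f(0)=0$ and $\|\nabla^2f(x)-H\|\le\omega(\|x\|)$ for which the algorithm generates $A_k,s^k,y^k$. Moreover $x^k=-\sum_{j\ge k}s^j$ and $\nabla_xL(z^{k+1})=w^k$.

*Proof.* With this definition of $x^k$ we have $\frac89\|s^k\|\le\|x^k\|\le\frac{10}9\|s^k\|$, and so $\|x^{k+1}\|\le\|x^k\|/8$. Put $\zeta^k=-\sum_{j\ge k}(y^j-Hs^j)$. Then $\|\zeta^k\|\le2c_0\omega(\|s^k\|)\|s^k\|$.

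Let $\chi$ be a smooth function which equals $1$ near $0$ and is supported in the ball of radius $\frac12$. Define

$$f(x)=\tfrac12x^THx+\sum_k\chi\Big(\frac{x-x^k}{\|x^k\|}\Big)(x-x^k)^T\zeta^k.$$

The terms of the sum have disjoint supports. On its support the $k$-th term has Hessian of norm at most $Cc_0\omega(\|x\|)$. The sum is $o(\|x\|^2)$ at the origin and its gradient is $o(\|x\|)$. So $f\in C^2$, and the Hessian bound holds for small $c_0$.

We have $\nabla f(x^k)=-\sum_{j\ge k}y^j$. Summing the second equation of (6.1) gives $\Pi A_k^{-1}s^k=-\Pi\nabla f(x^k)$. Hence $s^k$ solves the strictly convex program (3.1) with $B=A_k^{-1}$, and $y^k$ is the corresponding gradient difference. Finally $\nabla_xL(z^{k+1})=p^k+y^k=w^k$. □

**Theorem 6.4.** Let $\omega$ be a modulus which violates (2.3). For each of Algorithms D1 and D2 there is a problem with the following properties. It satisfies (A1), its matrix $H$ is positive definite, and $\|\nabla_{xx}L(x,\lambda^*)-H\|\le\omega(\|x-x^*\|)$. Yet there are starting data arbitrarily near $(z^*,H^{-1})$, with $A_0$ symmetric, from which $\{z^k\}$ converges but not Q-superlinearly.

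*Proof.* We construct a sequence of states as in Lemma 6.3. Small defects will slowly build up the entry $\sigma=E_{2n}$, and an occasional step will expose it.

The construction is divided into cycles, each with a parameter $\mu$. The $O$-constants below are absolute. We choose a small $\delta>0$, then a small $c_2>0$, and finally a first step so short that $\mu\ll\delta$ in every cycle. We take $A_0=H^{-1}$.

*Moves.* Consider a state $(A,s)$ with $\|s\|=1$, and choose $y=A^{-1}s+w$ with $w\in T$. Then $s^+$ is a smooth function of $w$ which vanishes at $w=0$ and has derivative $-(\Pi A^{-1}|_T)^{-1}$ there. By the inverse function theorem, uniformly in the state, any small $s^+\in T$ is attained with $w=O(\|s^+\|)$.

Let $\bar s\in T$ with $\frac12\le\|\bar s\|\le3$. The *move with pair $(\bar s,\bar y)$* consists of two steps.

1. Put $\ell=\mu^3\|s\|$ and choose $w\in T$ so that the next step is $\ell\bar s$. This changes the matrix by $O(\mu^3)$. The defect is at most $\|(A^{-1}-H)s\|/\|s\|+O(\mu^3)$.
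2. For the step $\ell\bar s$ choose $y=\ell\bar y$.

After the move, the matrix and the last vector $w$ are

$$U(A+O(\mu^3),\bar s,\bar y)\qquad\text{and}\qquad\ell\,(\bar y-A^{-1}\bar s+O(\mu^3)).\tag{6.2}$$

Call a state *safe* if $\|(A^{-1}-H)s\|=O(\mu)\|s\|$. In a move from a safe state the first step has defect $O(\mu)$. For D1 every vector $d=s$ lies in $T$, so $E_{33}=0$ at all times.

*Increasing $\sigma$.* Suppose that $Ee_1=O(\mu^3)$. Put $b=Ae_3$ for D1 and $b=e_2$ for D2, and define

$$d=e_1+\mu e_2,\qquad\hat A=A+\mu\,d\vee(e_1+b).$$

Make the move with pair $(d,\hat A^{-1}d)$ for D1, or with pair $(\hat Ad,d)$ for D2. In both cases

$$U(A,\bar s,\bar y)=\hat A,\qquad\bar y=e_1+O(\mu),\qquad\bar s=H^{-1}e_1+O(\mu).$$

So the second step has defect $O(\mu)$.

Since $e_1^Tb=O(\mu^3)$, we have $(\hat A-A)e_1=\mu(2e_1+b)+O(\mu^2)$. Also

$$\Pi A^{-1}(2e_1+b)=\alpha e_1+O(\mu^3),\tag{6.3}$$

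with $\alpha=2$ for D1 and $\alpha=1$ for D2. As $\bar y-A^{-1}\bar s=-A^{-1}(\hat A-A)\bar y$, (6.2) gives $\Pi w=-\ell\mu(\alpha e_1+O(\mu))$. The next step is therefore $\ell\mu(\alpha H^{-1}e_1+O(\mu))$, and the new state is safe.

Follow this by the move with pair $(H^{-1}e_1,e_1)$. Its second step has zero defect, and its vector $d$ is parallel to $e_1$. Here

$$e_1-\hat A^{-1}H^{-1}e_1=\hat A^{-1}(\hat A-H^{-1})e_1=\mu A^{-1}(2e_1+b)+O(\mu^2).$$

By (6.3), the next step is $-\ell\mu(\alpha H^{-1}e_1+O(\mu))$, where $\ell$ now belongs to this move. The new state is again safe.

After these two moves $Ee_1=0$ exactly, and the entries of the matrix with both indices at least $2$ equal those of $\hat A$ up to $O(\mu^3)$. Consequently:

* for D2, $E_{22}$ increases by $2\mu^2+O(\mu^3)$;
* for D1, $E_{23}$ increases by $\mu^2+O(\mu^3)$, and $E_{22}$ changes by $2\mu^2E_{23}+O(\mu^3)$.

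In both cases $\sigma$ increases by an amount between $\mu^2/2$ and $3\mu^2$, and $|E_{22}|$ grows by no more than $\sigma$ does.

*Exposing $\sigma$.* Suppose that $Ee_1=0$ and $\sigma\ge\delta$. Make the move with pair $(H^{-1}e_2\pm\mu e_2,\ e_2)$. Its second step has defect $O(\mu)$, and its vector $d$ is parallel to $e_2$. By (6.2),

$$w=\ell\,\big(A^{-1}(Ee_2\mp\mu e_2)+O(\mu^3)\big).$$

One of the two signs makes the second coordinate of $w$ at least $c\ell\mu$ in absolute value, and we take that sign. Since $\|Ee_2\|\ge\sigma$, we also have

$$c\delta\ell\le\|w\|\le C\|E\|\ell.\tag{6.4}$$

The new error matrix maps $e_2$ to $\pm\mu e_2$. Its entries outside the second row and column change by $O(\mu^3)$. Hence it equals $\pm\mu e_2e_2^T+O(\mu^3)$. In particular the new state is safe and satisfies $Ee_1=O(\mu^3)$.

*Cycles.* Each cycle starts with $Ee_1=0$. If $\sigma\ge\delta$, it begins with the exposing move. In every case it then performs the two increasing moves.

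The estimates above keep $\|E\|\le3\delta$. So each step is at most one tenth as long as the preceding one. Each move multiplies the length of the pending step by at least $c\mu^4$. Let $R_j$ be the length of the first step of cycle $j$, and let $\mu_j$ be its parameter. Then all steps of that cycle, and the first step of the next, have length at least

$$t_j=\mu_j^{13}R_j.$$

We take for $\mu_j$ the largest $\mu\in(0,1)$ with $\mu=c_2\omega(\mu^{13}R_j)$. Such a number exists. Indeed $c_2\omega(R_j)<1$, so otherwise $c_2\omega(t)<(t/R_j)^{1/13}$ for all $0<t\le R_j$, which would imply (2.3). Note that $\mu_j\le c_2\omega(R_j)$, so the parameters are uniformly small and tend to zero.

The defects in cycle $j$ are $O(\mu_j)$, except that the first one is $O(\mu_{j-1}+\mu_j)$. In either case the defect of a step $s$ is $O(c_2\omega(\|s\|))$. Lemma 6.3 therefore applies when $c_2$ is small.

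*The exposing move occurs infinitely often.* It suffices to show that $\sum\mu_j^2=\infty$. Let $t_{j+1}<t\le t_j$. Monotonicity of $\omega$ gives $c_2\omega(t)\le\mu_j$. Maximality of $\mu_{j+1}$, together with $t_j\le R_{j+1}$, gives $c_2\omega(t)\le(t/t_j)^{1/13}$.

Consider the points $k^{-k}$ in $(t_{j+1},t_j]$. At the thirteen largest of them we use the first bound. Each of the others satisfies

$$k^{-k}\le k^{-13}(k-13)^{-(k-13)}\le k^{-13}t_j,$$

so the second bound gives $c_2\omega(k^{-k})\le1/k$. These intervals cover all small $t>0$. Hence, for some $k_0$,

$$c_2^2\sum_{k\ge k_0}\omega(k^{-k})^2\le13\sum_j\mu_j^2+\sum_kk^{-2}.$$

The left side is infinite, so $\sum\mu_j^2=\infty$.

*Conclusion.* Let $k$ be the index of the second step of an exposing move. Then $\nabla_xL(z^k)=w^{k-1}\in T$. For D1 this gives $v^k=-e_3^T\nabla f(x^k)$. So for both algorithms $\|z^k\|\le C\|s^k\|$.

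On the other hand, (6.4) gives

$$\|z^{k+1}\|\ge c\|\nabla_xL(z^{k+1})\|\ge c\delta\|s^k\|.$$

Thus $z^k\to0$, but $\|z^{k+1}\|/\|z^k\|\ge c\delta$ for infinitely many $k$. Along these indices $A_{k+1}\to H^{-1}$. Starting the algorithm at $(z^{k+1},A_{k+1})$ gives the required data. □

## 7. Comments

(1) Theorems 5.2 and 6.4 determine exactly the moduli for which Han's theorem holds. For example, with $\omega(t)=(\log\frac1t)^{-\alpha}$ for small $t$, it holds if and only if $\alpha>\frac12$. Twice continuous differentiability alone is not enough. Our example for Algorithm D1 uses a constraint in an essential way, and we make no necessity claim for D1 on unconstrained problems. Nor do we claim that (2.3) is necessary for the other five updates.

(2) For problems with equality constraints only, the assumptions on the non-singularity and inertia of $H$ can be removed by the penalty device of [7, Section 6]. Replace $f$ by $f+\frac\alpha2\|h\|^2$. For large $\alpha$ the new Hessian $H+\alpha NN^T$ is positive definite. The Hessian of the added term differs from its value at $x^*$ by $O(\|x-x^*\|)$, so (A2) persists with a multiple of $\omega$. Theorem 5.2 then applies to the modified problem with all seven updates.

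(3) All the convergence results here are local in both the starting point and the starting matrix. We do not know whether the exponent $\gamma=4$ for the rank-one updates can be lowered to $2$.
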